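\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newcommand{\ex}{\mathrm{E}\,}
\newcommand{\var}{\mathrm{Var}\,}
\newcommand{\I}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Assumption-Free Confidence Sets for the\\
Structural Distribution Function:\\
Sharp Asymptotics at Smooth Parent Densities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study confidence sets for the structural distribution function of a
multinomial sample with $n$ trials and $M$ cells, $n^{1/3}\ll M\ll n^2$.
Coverage is required for all cell probabilities. Suppose that these happen
to follow a sufficiently smooth parent density, and that the limiting
structural distribution has a positive derivative at the point of interest.
Then the smallest expected size is asymptotic to an explicit constant times
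$(M/n^2)^{1/5}$. One randomized confidence set, based on grouping, attains
this bound at all such densities. For $M$ between $n^{1/3+c}$ and $n^{2-c}$
we also find the sharp width of confidence bands.
\end{abstract}

\section{Guaranteed accuracy}\label{intro}

Let $X=(X_1,\dots,X_M)$ be multinomial with $n$ trials and probability
vector $p=(p_1,\dots,p_M)$, and put $z_i=Mp_i$. The {\em structural
distribution function} of $p$ is
\[
F_M(x)=\frac1M\sum_{i=1}^M\I_{[z_i\le x]}.
\]
Let $g_M$ be the step function with value $z_i$ on $((i-1)/M,i/M]$.
Van Es, Klaassen and Mnatsakanov (2002) proved that grouping and kernel
smoothing estimate $F_M$ consistently in sparse tables if $g_M$ converges
uniformly to a continuous {\em parent density} $g$. They warn that this
assumption is doubtful in applications, and that without it only a
logarithmic rate seems available.

We determine how much accuracy can be guaranteed by a statistician who hopes
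that the assumption holds but will not rely on it. Fix $0<\alpha<1/2$ and
$x>0$. A possibly randomized confidence set
$\mathcal C\subset\Theta=\{0,1/M,\dots,1\}$ is called {\em honest} if
\[
\liminf_{n\to\infty}\ \inf_p P_p(F_M(x)\in\mathcal C)\ge1-\alpha,
\]
the infimum being over the whole simplex. Its {\em size} is
$|\mathcal C|=\#\mathcal C/M$, which for an interval is the length up to
$1/M$. Honest bands on a compact interval $J\subset(0,\infty)$ of positive
length are defined in the same way, with simultaneous coverage.

Throughout we assume that $M=M_n$ satisfies
\begin{equation}\label{range}
M/n^{1/3}\to\infty,\qquad M/n^2\to0,\qquad\text{and we write}\quad
b=(M/n^2)^{1/5}.
\end{equation}
Size is evaluated along sequences $p$ that do have a parent density $g$.
Let $F$ be the distribution function of $g(U)$, with $U$ uniform on
$(0,1)$. We use the following conditions. None is needed for coverage.
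\begin{itemize}
\item[(A)] $\sup|g_M-g|=o(b)$, and $F$ has a derivative $f(x)>0$ at $x$.
\item[(A$'$)] $\sup|g_M-g|=o(b)$, $F$ has a continuous positive derivative
$f$ on a neighborhood of $J$, and $n^{1/3+c}\le M\le n^{2-c}$ for some
$c>0$.
\item[(B)] $g$ is continuous on $[0,1]$, and its modulus of continuity at
distance $(\log n)^3/(nb^2)$ is $o(b)$.
\end{itemize}
In the sparse case $n=O(M)$, condition (B) holds if $g$ is H\"older with
exponent larger than $1/3$. For Lipschitz $g$ it holds whenever
$M\ge n^{1/3+c}$.

Let $\Phi$ be the standard normal distribution function,
$\gamma_\alpha=\Phi^{-1}(1-\alpha)$, and
\begin{equation}\label{r}
\begin{gathered}
A=\frac{\Gamma(3/4)^2}{\sqrt\pi},\qquad
r(x)=\Big(5A^4x^2f(x)^4\,\frac M{n^2}\Big)^{1/5},\\
c_\alpha=\int_{-\infty}^\infty\Phi(\gamma_\alpha-|u|^{5/2})\,du .
\end{gathered}
\end{equation}
Under (A), every honest set has expected size at least
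$(c_\alpha+o(1))r(x)$. We construct one honest set, not depending on $g$,
that attains this bound whenever (A) and (B) hold. Under (A$'$) and (B) the
sharp half width of an honest band is $(2\log(1/b))^{1/5}r(x)$. In
particular, for $M$ of order $n$ the data can certify an accuracy of order
$n^{-1/5}$ at a point, and no better, however smooth $g$ is.

Earlier work either assumes a parent density or ignores the order of the
cells. Under smoothness assumptions and $n/M\to\lambda\in(0,\infty)$, Van Es
and Kolios (2002) bound the mean squared error of the grouping estimator by
$O(n^{-2/5})$. Klaassen and Mnatsakanov (2000) give a consistent estimator
that needs no parent density. Han, Jiao and Weissman (2018) show that the
minimax $L_1$ risk over the simplex has order $(\log n)^{-1/2}$ for $M$ of
order $n$. Confidence intervals for functionals of a mixing distribution are
studied by Ignatiadis and Wager (2022). These last three approaches treat the
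observations symmetrically. We show that for $n=O(M)$ and $M\le n^{2-c}$
symmetric honest sets have no algebraic rate, even under (A).

The closest results concern honest inference on a whole vector of means. Li
(1989) found a lower bound for the radius of confidence balls for normal
means. Lee and Barber (2021) obtained the optimal order
$\rho=(M/n^2)^{1/4}$ for distribution-free intervals for a regression
function on $M$ points, by checking a pilot estimate with a quadratic
statistic. We use the same general plan. However, a ball of root mean square
radius $\rho$ for $(z_i)$ determines $F_M(x)$ only to order
$\min_a(a+\rho^2/a^2)$, that is, $(M/n^2)^{1/6}$. The exponent $1/5$ and
the constant require a statistic adapted to the level $x$.

Section \ref{example} gives an example and the extremal problem behind
(\ref{r}). The confidence sets are defined in Section \ref{sets}. Section
\ref{tools} collects the tools, and the theorems are stated and proved in
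Section \ref{optimal}. Limitations are discussed in Section \ref{discussion}.

\section{An example and an extremal problem}\label{example}

The simulation of Van Es, Klaassen and Mnatsakanov (2002) has
$g(u)=30u^2(1-u)^2$ and $n=2M$, with $p_i$ the integral of $g$ over the
$i$th cell. Conditions (A) and (B) hold for $0<x<15/8$. At $x=15/32$ we have
$F(x)\approx0.29$ and $x^2f(x)^4=1/225$. Since $A\approx0.847$ and
$c_{0.05}\approx2.28$, the smallest expected size of an honest 95\% set is
asymptotically about $0.81\,n^{-1/5}$.

The following calculation is motivation only. A cell at distance $d$ from $x$
can be pushed across $x$ by a random perturbation with mean zero and variance
$v$. By Cantelli's inequality this succeeds with probability at most
$v/(v+d^2)$. The information that the count carries about the perturbation is
proportional to $v^2$. So an adversary maximizes $\int v/(v+d^2)$ for given
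$\int v^2$. After scaling, the Lagrange equation leads to the functions
below.

Define the continuous decreasing function $\psi:[0,\infty)\to(0,1]$ and the
function $v$ by
\[
d=(1-\psi(d))^{3/4}\psi(d)^{-1/4},\qquad v(d)=\sqrt{\psi(d)(1-\psi(d))}.
\]
Then $\psi(d)\le d^{-4}$, $v(d)\le\min(1/2,d^{-2})$ and
\begin{equation}\label{touch}
1-d\sqrt{v(d)}=\psi(d).
\end{equation}
Integration over level sets gives the beta integrals
$\int\psi=B(\frac34,\frac74)$ and $\int\psi^2=2B(\frac74,\frac74)$. Hence
\begin{equation}\label{integrals}
\int_0^\infty\psi=A,\qquad\int_0^\infty\psi^2=\tfrac35A,\qquad
\int_0^\infty v^2=\tfrac25A .
\end{equation}
For $d>0$ let $\xi(d)$ equal $-d$ with probability $\psi(d)$, and
$d\psi(d)/(1-\psi(d))$ otherwise. It has mean zero and variance $v(d)$.

\section{Confidence sets based on grouping}\label{sets}

Put $\delta=\max(b,1/(nb^3))$ and $\eta=\delta^{1/20}$. By (\ref{range})
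both tend to zero. We shall often use
\begin{equation}\label{scales}
M=n^2b^5,\qquad (n/M)b^2=(Mb)^{-1/2}=1/(nb^3)\le\delta .
\end{equation}
All definitions are meant for large $n$.

\subsection{The pilot estimator}

Put the $n$ observations in random order. Let $\nu=n-2n/\log n$, and draw
independent Poisson variables $N_1$ and $N_2$ with means $n/\log n$ and
$\nu$. The first $N_1$ observations form the pilot sample. The next $N_2$
have cell counts $Y_1,\dots,Y_M$. If $N_1+N_2>n$, we report the trivial set
or band.

Divide the cells into consecutive groups with sizes between $k$ and $2k$,
where $k=\lceil nb^3(\log n)^3\rceil$. Let $\zeta_i$ be $(M\log n)/n$ times
the average pilot count in the group of cell $i$. Define
\[
\hat F(x)=\frac1M\sum_{i=1}^M\I_{[\zeta_i\le x]},\qquad
\hat f(x)=\frac{\hat F(x+b)-\hat F(x-b)}{2b}.
\]
Thus $\hat F$ is the grouping estimator. Let $\hat r(x)$ be $r(x)$ with
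$\hat f$ in place of $f$.

\subsection{Testing the error of the pilot}

For a sign $e=\pm1$ and $\Delta\ge\eta b$ consider, given the pilot, the
hypothesis
\[
H(x,e,\Delta):\qquad e\,(F_M(x)-\hat F(x))\ge\Delta .
\]
Let $I=\{i:\zeta_i>x\}$ if $e=1$, and $I=\{i:\zeta_i\le x\}$ if $e=-1$. Let
$a$ be the point of $[\eta b,\sqrt b]$ nearest to $\Delta/(A\hat f(x))$,
with $a=\sqrt b$ if $\hat f(x)=0$. For $i\in I$ put
\[
q_i=a^{-2}v(|\zeta_i-x|/a),\qquad Q_i(z)=\big(1-e\sqrt{q_i}\,(z-x)\big)^2 .
\]
If the hypothesis is true, at least $M\Delta$ cells in $I$ have
$e(z_i-x)\le0$, and so $Q_i(z_i)\ge1$. Therefore
\begin{equation}\label{major}
H(x,e,\Delta)\quad\text{implies}\quad
\mu:=\frac1M\sum_{i\in I}Q_i(z_i)\ge\Delta .
\end{equation}
This holds however poor the pilot is. Ji, Lei and Spector (2023) use
estimated dual solutions in a similar way for partially identified
parameters.

With $\lambda=\nu/M$ and $\gamma=\Phi^{-1}(1-\alpha+\eta)$, define
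\[
S=\frac1M\sum_{i\in I}\Big\{Q_i\Big(\frac{Y_i}\lambda\Big)
-\frac{q_iY_i}{\lambda^2}\Big\},\qquad
\sigma^2=\frac{2x^2}{\nu^2}\sum_{i\in I}q_i^2 .
\]
We {\em reject} $H(x,e,\Delta)$ if
\begin{equation}\label{reject}
S<(1-\eta)\Delta-\gamma\sigma .
\end{equation}
The confidence set $\mathcal C^*$ consists of all $\theta\in\Theta$, written
as $\theta=\hat F(x)+e\Delta$ with $\Delta\ge0$, such that $\Delta<\eta b$ or
$H(x,e,\Delta)$ is not rejected.

\section{Tools}\label{tools}

The letters $C$ and $c$ denote positive constants that may change from line
to line.

\subsection{Passing to Poisson counts}\label{poisson}

For upper bounds, continue the observations to an infinite i.i.d.\ sequence.
The pilot counts and the $Y_i$ are then independent Poisson variables, and
$\ex Y_i=\lambda z_i$. The event $N_1+N_2>n$ has probability $o(b)$, and on
it the reported set covers. So we may ignore this event.

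For lower bounds, take a Poisson number of observations with mean
$n+n^{2/3}$ and apply the given procedure to the first $n$. This is possible
with a probability that tends to one and does not depend on $p$. So it
suffices to prove the lower bounds for independent Poisson$(\lambda z_i)$
counts $Y_i$ with $\lambda\sim n/M$.

By the formula for the Hellinger affinity, the total variation distance
between two product Poisson laws with means $m_i$ and $m_i'$ is at most
\begin{equation}\label{tv}
\Big\{\sum_i\big(\sqrt{m_i}-\sqrt{m_i'}\big)^2\Big\}^{1/2}.
\end{equation}
For $Y$ Poisson$(m)$ put $D_m(Y)=(Y-m)^2-Y$. It is centered and uncorrelated
with $Y$, and
\begin{equation}\label{moments}
\ex D_m(Y)^2=2m^2,\quad \ex D_m(Y)^4\le C(m^2+m^4),\quad
\ex(Y-m)^4=m+3m^2 .
\end{equation}
For $m\ge1$ the inequality follows from $\ex(Y-m)^8\le Cm^4$. For $m\le1$ it
follows from $D_m(Y)=Y(Y-1)-2mY+m^2$.

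\subsection{Counting cells near a level}

\begin{prop}\label{count}
Assume (A) and $x_n=x$, or (A$'$) and $x_n\to x\in J$. Let
$\max_i|y_i-z_i|=o(b)$, let $a\to0$, and let $b/a$ be bounded. If $\varphi$
is piecewise continuous and $|\varphi(d)|\le C/(1+d^2)$, then
\[
\frac1{Ma}\sum_{i=1}^M\varphi\Big(\frac{y_i-x_n}a\Big)\to f(x)\int\varphi .
\]
The empirical distribution function $G$ of the $y_i$ satisfies
$G(x_n)=F(x_n)+o(b)$.
\end{prop}

\begin{proof}
There is a sequence $\rho=o(b)$ with $F(y-\rho)\le G(y)\le F(y+\rho)$ for all
$y$. This gives the last claim. It also shows that the measure with mass
$1/(Ma)$ at each $(y_i-x_n)/a$ converges on bounded intervals to $f(x)$ times
Lebesgue measure. Since $|F(y)-F(x_n)|\le C|y-x_n|$ for all $y$, its mass on
$[-T,T]$ is at most $CT$ for $T\ge1$. So the terms with $|y_i-x_n|>Ta$
contribute $O(1/T)$.
\end{proof}

\subsection{The quadratic statistic}

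In this subsection probabilities are conditional on the pilot unless stated
otherwise. Put $m_i=\lambda z_i$, $c_i=Q_i'(z_i)/\nu$ and
$\beta_i=q_iM/\nu^2$. Expanding $Q_i$ at $z_i$ gives
\[
S-\mu=\sum_{i\in I}W_i,\qquad W_i=c_i(Y_i-m_i)+\beta_iD_{m_i}(Y_i).
\]
The $W_i$ are independent and centered, with variances
$V_i=c_i^2m_i+2\beta_i^2m_i^2$. Write $s^2=\sum V_i$ and
$\Lambda=\max(\mu,\Delta)$. The next proposition puts no restriction on $p$
or on the pilot.

\begin{prop}\label{level}
With constants depending only on an upper bound for $x$,
\begin{gather}
|s-\sigma|\le C\eta^4\Lambda,\qquad
\max_i(c_i^2+\beta_i^2+V_i)\le C\eta^8\Lambda^2,\label{small}\\
\sup_y|P(S-\mu<sy)-\Phi(y)|\le C\eta^4\Lambda/s\qquad\text{if }s>0.
\label{be}
\end{gather}
For $n\ge n_0$ a true hypothesis is rejected with probability at most
$\alpha$. Here $n_0$ depends only on $\alpha$, the sequence $M_n$ and the
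bound for $x$.
\end{prop}

\begin{proof}
Let $\mu_i=Q_i(z_i)/M$ and $t_i=\beta_im_i=q_iz_i/\nu$. From
$(Q_i')^2=4q_iQ_i$ we get
\begin{equation}\label{vi}
c_i^2=4\beta_i\mu_i,\qquad V_i=4t_i\mu_i+2t_i^2 .
\end{equation}
We have $\sqrt{q_i}\,|z_i-x|\le1+\sqrt{M\mu_i}$ and $q_i\le a^{-2}$. Since
$a,\Lambda\ge\eta b$ and $\nu\ge n/2$,
\[
\Big\{\sum_{i\in I}\Big(t_i-\frac{q_ix}\nu\Big)^2\Big\}^{1/2}
\le\frac{\sqrt M(1+\sqrt\mu)}{a\nu}
\le\frac{4\sqrt b}{\eta^2}\,\Lambda\le4\eta^8\Lambda .
\]
Also $q_ix/\nu\le2x\Lambda/(\eta^3nb^3)$ and
$\beta_i\le4b^2\Lambda/\eta^3$. So $t_i$ and $\beta_i$ are at most
$C\eta^8\Lambda$. As $\sum\mu_i\le\Lambda$, the last display and (\ref{vi})
give (\ref{small}).

By (\ref{moments}), $\ex W_i^4\le CV_i(c_i^2+\beta_i^2+V_i)$. The
Cauchy--Schwarz inequality yields $\ex|W_i|^3\le C\eta^4\Lambda V_i$, and
(\ref{be}) is the Berry--Esseen inequality.

If the hypothesis is true, then $\Lambda=\mu$ by (\ref{major}), and rejection
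implies $S-\mu<-\eta\mu-\gamma\sigma$. If $s\le\eta^2\mu$, Chebyshev's
inequality bounds its probability by $\eta^2$. Otherwise we use
$\gamma s\le\gamma\sigma+\eta\mu$, which holds for large $n$ by
(\ref{small}). Then (\ref{be}) bounds the probability by
$\Phi(-\gamma)+C\eta^2=\alpha-\eta+C\eta^2$. Both bounds are eventually at
most $\alpha$.
\end{proof}

\begin{prop}\label{power}
Assume (A) and (B). There is an event $E_n$, determined by the pilot and of
unconditional probability $1-o(b)$, on which the following hold uniformly.
First, $\hat F(x)-F_M(x)=o(b)$ and $\hat f(x)\to f(x)$. Second, if
$b/\Delta$ is bounded and $\Delta=o(\sqrt b)$, then
\begin{equation}\label{musigma}
\mu\sim\tfrac35\Delta,\qquad
\sigma\sim\tfrac25\Delta\,(r(x)/\Delta)^{5/2}.
\end{equation}
Third, for large $n$ and all $\Delta\ge b$,
\begin{equation}\label{tail}
P(H(x,e,\Delta)\text{ is not rejected})\le Cb^2/\Delta^2 .
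\end{equation}
Under (A$'$) and (B) these statements are uniform in $x\in J$.
\end{prop}

\begin{proof}
The $z_i$ are bounded, and $k/M\sim(\log n)^3/(nb^2)$. So
$\max|\ex\zeta_i-z_i|=o(b)$. Each $\zeta_i$ is a Poisson variable divided by
a number that is at least $(\log n)^2/b^2$. By Bernstein's inequality,
$|\zeta_i-\ex\zeta_i|>b(\log n)^{-1/4}$ has probability at most
$2\exp(-c(\log n)^{3/2})$. Let $E_n$ be the event that this happens for no
$i$. Proposition \ref{count} applies to every sequence of pilots in $E_n$,
which gives the first statement and the uniformity below.

Let $b/\Delta$ be bounded. Then $a=\min(\Delta/(A\hat f(x)),\sqrt b)$ for
large $n$. With $d_i=|\zeta_i-x|/a$, identity (\ref{touch}) gives
\[
Q_i(z_i)=\Big(\psi(d_i)-e\sqrt{v(d_i)}\,\frac{z_i-\zeta_i}a\Big)^2 .
\]
Here $\max|z_i-\zeta_i|/a\to0$ and $\sum_Iv(d_i)=O(Ma)$. Proposition
\ref{count} and (\ref{integrals}) therefore yield
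\[
\mu\sim\tfrac35Af(x)a,\qquad\sigma^2\sim\tfrac45Ax^2f(x)b^5/a^3 .
\]
If $\Delta=o(\sqrt b)$, then $a\sim\Delta/(Af(x))$ and we obtain
(\ref{musigma}).

For all $\Delta\ge b$ we get $\mu\le(\frac35+o(1))\Delta$ and
$\sigma\le Cb$. Since the $z_i$ are bounded, (\ref{vi}) gives
$s^2\le C\mu/(na^2)+C\sigma^2\le Cb^2$. Once $\Delta/b$ exceeds a constant,
failure to reject implies $S-\mu\ge\Delta/4$. Chebyshev's inequality proves
(\ref{tail}), which is trivial for smaller $\Delta/b$.
\end{proof}

\subsection{Least favorable perturbations}\label{perturb}

We use a product mixture, as is customary in minimax testing; see Ingster and
Suslina (2003). Two settings are treated together. In the first, (A) holds,
$\ell=1$ and $x_n=x$. In the second, (A$'$) holds,
$\ell=(2\log(1/b))^{1/5}$ and $x_n\to x\in J$. Put $h=\ell b$ and let
$\lambda\sim n/M$. In both settings $\ell^j\delta\to0$ for every $j$.

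Fix a sign $e$, a number $u>0$, integers $K_0\sim uM\ell r(x)$ and a small
$\eps\in(0,1)$. Define
\[
B=\{i:\eps h<e(z_i-x_n)\le h/\eps\},\qquad x^*=x_n-eb^2,\qquad
d_i=|z_i-x^*|/a,
\]
where $a$ now solves $\sum_{i\in B}\psi(d_i)=K_0$. This sum increases
continuously with $a$ from $0$ to $\#B$. By Proposition \ref{count}, for small
$\eps$ and large $n$ the solution exists, and $a/h\to t_\eps$, where
\[
f(x)\int_\eps^{1/\eps}\psi(y/t_\eps)\,dy=u\,r(x)/b .
\]
As $\eps\to0$ we have $t_\eps\to t_0=ur(x)/(bAf(x))$. By (\ref{integrals})
and (\ref{r}),
\begin{equation}\label{kappa}
\kappa_\eps^2:=\frac{f(x)t_\eps^4}{2x^2}\int_\eps^{1/\eps}v(y/t_\eps)^2dy
\ \to\ \frac{Af(x)t_0^5}{5x^2}=u^5 .
\end{equation}

For $i\in B$ replace $z_i$ by $z_i+ea\,\xi(d_i)$, independently. With
probability $\psi(d_i)$ the cell moves to $x^*$ and so crosses the level
$x_n$. Otherwise it moves away from $x_n$. The number $K$ of crossings has
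mean $K_0$ and variance at most $K_0$, and $F_M(x_n)$ changes by $eK/M$. Let
$L=\prod_{i\in B}(1+Z_i)$ be the likelihood ratio of the resulting Poisson
mixture with respect to the unperturbed law $P$, with one factor per cell.

\begin{prop}\label{lr}
Under $P$ the $Z_i$ are independent and centered. For fixed $\eps$,
\[
\sum_{i\in B}\ex Z_i^2=(\kappa_\eps^2+o(1))\ell^5,\qquad
\sum_{i\in B}\ex Z_i^4=O(\ell^9\delta^2).
\]
\end{prop}

\begin{proof}
Write $m=\lambda z_i$, $R(t)=(1+t)^{Y_i}\exp(-mt)$ and
$\tau=ea\,\xi(d_i)/z_i$. Then $1+Z_i$ is the average of $R(\tau)$ over
$\tau$. We have $|\tau|\le Ch$ and $mh^2\to0$. With $\tau'$ an independent
copy of $\tau$,
\[
\ex Z_i^2=\ex\exp(m\tau\tau')-1
=\frac{\lambda^2a^4v(d_i)^2}{2z_i^2}+O(\lambda^3h^6).
\]
As $M\lambda^2h^5\sim\ell^5$, Proposition \ref{count} gives the first claim.

Since $\tau$ is centered, Taylor's formula gives
$\|Z_i\|_4\le Ch^2\sup_{|t|\le Ch}\|R''(t)\|_4$. Put $m'=m(1+t)$ and
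$m''=m(1+t)^4$. Then $R''(t)=(1+t)^{-2}R(t)D_{m'}(Y_i)$. Moreover $R(t)^4$ is
$\exp(O(mt^2))$ times the likelihood ratio of Poisson$(m'')$ to
Poisson$(m)$. Apply (\ref{moments}) under Poisson$(m'')$ to
\[
D_{m'}(Y)=D_{m''}(Y)+2(m''-m')(Y-m'')+(m''-m')^2 .
\]
Using $|m''-m'|\le Cm|t|$ and $mt^2\le1$, we find
$\ex R''(t)^4\le C(m^2+m^4)$. Hence
$\sum\ex Z_i^4\le CMh^9(\lambda^2+\lambda^4)
\le C\ell^9(b^4+\lambda^2b^4)$, and (\ref{scales}) completes the proof.
\end{proof}

The perturbed values need not sum to $M$. Their excess $T$ is centered with
variance $O(Mh^3)$, so
\begin{equation}\label{excess}
T=O_P(h\sqrt{Mh}).
\end{equation}
We {\em restore the sum} by subtracting $T/\#B'$ from each cell in
$B'=\{i:-2h<e(z_i-x_n)<-h\}$. Since $\#B'\sim Mhf(x)$, these shifts are
$o_P(h)$. With probability tending to one they cause no crossing and leave
all values positive. On the remaining event we return to the unperturbed
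vector. By (\ref{tv}) the law of the counts changes by $o(1)$ in total
variation, because $\lambda T^2/\#B'=O_P(\lambda h^2)$. This argument uses
nothing about $T$ except (\ref{excess}).

\section{Optimality}\label{optimal}

\subsection{The lower bound}

\begin{thm}\label{lower}
Assume (\ref{range}) and (A), and let $\mathcal C$ be honest. If
$\theta_n\in\Theta$ and $(\theta_n-F_M(x))/r(x)\to u\ne0$, then
\begin{equation}\label{envelope}
\liminf P(\theta_n\in\mathcal C)\ge\Phi(\gamma_\alpha-|u|^{5/2}).
\end{equation}
Consequently $\liminf\ex|\mathcal C|/r(x)\ge c_\alpha$.
\end{thm}

\begin{proof}
Use the first setting of Section \ref{perturb}, with $e$ the sign of $u$,
with $|u|$ in place of $u$, and with $K_0=M|\theta_n-F_M(x)|$. By Proposition
\ref{lr} and Lyapunov's theorem, $\sum Z_i$ is asymptotically
$N(0,\kappa_\eps^2)$ under $P$. Also $\sum Z_i^2\to\kappa_\eps^2$ and
$\max|Z_i|\to0$ in probability. Therefore
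\begin{equation}\label{lan}
\log L\to N(-\kappa_\eps^2/2,\kappa_\eps^2)\quad\text{in distribution}.
\end{equation}

To apply honesty we make the perturbed value of $F_M(x)$ exactly $\theta_n$.
We do so by shifting $|K-K_0|$ of the cells with $|z_i-x|\le\eps b$ by
$2\eps b$ across $x$, in the required direction. There are about
$\eps Mbf(x)$ such cells on each side, whereas
$\ex|K-K_0|\le\sqrt{K_0}\le C\sqrt{Mb}$. So this is possible with probability
tending to one. By (\ref{tv}) and (\ref{scales}) it changes the law of the
counts by at most
\[
C\big(\lambda\eps^2b^2\sqrt{Mb}\big)^{1/2}+o(1)\le C\eps+o(1)
\]
in total variation, where $C$ does not depend on $\eps$. The excess still
satisfies (\ref{excess}), and we restore the sum.

We now have a prior on probability vectors under which the parameter equals
$\theta_n$ with probability tending to one. Let $\phi(Y)$ be the conditional
probability of $\theta_n\in\mathcal C$ given the counts. Honesty and the
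total variation bounds give $\ex L\phi\ge1-\alpha-C\eps-o(1)$ under $P$. By
the Neyman--Pearson lemma and (\ref{lan}),
\[
\liminf\ex\phi\ge\Phi\big(\Phi^{-1}(1-\alpha-C\eps)-\kappa_\eps\big).
\]
Letting $\eps\to0$ and using (\ref{kappa}) proves (\ref{envelope}).

Finally, as in Pratt (1961),
\begin{equation}\label{pratt}
\frac{\ex|\mathcal C|}{r(x)}=\int_{-\infty}^\infty
P\Big(F_M(x)+\frac{\lfloor Mr(x)u\rfloor}M\in\mathcal C\Big)du .
\end{equation}
Since $Mr(x)\to\infty$, Fatou's lemma gives the last claim.
\end{proof}

\subsection{Attaining the bound}

The set $\mathcal C^*$ attains (\ref{envelope}) for all $u\neq0$
simultaneously.

\begin{thm}\label{upper}
Assume (\ref{range}). For all large $n$,
$\inf_pP_p(F_M(x)\in\mathcal C^*)\ge1-\alpha$. If (A) and (B) hold and
$\theta_n$ is as in Theorem \ref{lower}, then
\[
P(\theta_n\in\mathcal C^*)\to\Phi(\gamma_\alpha-|u|^{5/2}),\qquad
\ex|\mathcal C^*|/r(x)\to c_\alpha .
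\]
There is also an honest interval whose expected length is $O(b)$ under (A)
and (B).
\end{thm}

\begin{proof}
Given the pilot, the true value is excluded only if one particular true
hypothesis is rejected. So coverage follows from Proposition \ref{level}.

Assume (A) and (B), and condition on a pilot in $E_n$. Then
$\Delta=|\theta_n-\hat F(x)|\sim|u|r(x)$. By (\ref{musigma}), eventually
$\Lambda=\Delta$, and $\sigma$ is of exact order $\Delta$. So $s\sim\sigma$
by (\ref{small}), and
\[
\frac{(1-\eta)\Delta-\gamma\sigma-\mu}{s}\to|u|^{5/2}-\gamma_\alpha .
\]
Now (\ref{reject}) and (\ref{be}) give the first limit. The complement of
$E_n$ adds $o(b)$ to the expected size. On $E_n$ the integrand in
(\ref{pratt}) is at most $C/(1+u^2)$ by (\ref{tail}). Dominated convergence
gives the second limit.

For the interval, test $H(x,e,\Delta_j)$ at level $\alpha/2$ for all
$\Delta_j=2^jb\le1$, $j\ge0$. Let $w_e$ be twice the largest $\Delta_j$ that
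is not rejected, or $b$ if all are rejected. Report
$[\hat F(x)-w_{-1},\hat F(x)+w_1]$. If $e(F_M(x)-\hat F(x))>w_e$, then the
largest $\Delta_j$ with a true hypothesis exceeds $w_e/2$, and so it was
rejected. Given the pilot, this has probability at most $\alpha/2$. By
(\ref{tail}), $\ex w_e\le b+\sum_jCb^2/\Delta_j+o(b)=O(b)$.
\end{proof}

\subsection{Confidence bands}

\begin{thm}\label{band}
Let $\ell=(2\log(1/b))^{1/5}$ and $0<\eps_0<1$. Under (A$'$), every honest
band $[F^-,F^+]$ on $J$ satisfies
\[
\limsup P\big(F^+-F_M\le(1-\eps_0)\ell r\ \text{ on }J\big)\le\alpha ,
\]
and the same holds for $F_M-F^-$. Conversely, there is an honest band, not
depending on $g$, such that under (A$'$) and (B)
\[
P\big(\max(F^+-F_M,\,F_M-F^-)\le(1+\eps_0)\ell r\ \text{ on }J\big)\to1 .
\]
\end{thm}

\begin{proof}
For the lower bound we average likelihood ratios over disjoint windows, as in
D\"umbgen and Spokoiny (2001). Fix an interior point $x$ of $J$ and
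$u\in(1-\eps_0,1)$. By (\ref{kappa}) we can choose $\eps$ and $\rho\in(0,1)$
with $(1+\rho)\kappa_\eps^2<1$. Take $N=b^{-1+o(1)}$ points $y_j$ within
$1/\log n$ of $x$, spaced $3h/\eps$ apart. Apply Section \ref{perturb} at
each $y_j$ with $e=1$. Its conclusions hold along every sequence $x_n\to x$,
hence uniformly in $j$. The likelihood ratios $L_j$ involve disjoint sets of
cells, so they are independent under $P$.

For $Z\ge-1$ we have
$(1+Z)^{1+\rho}\le1+(1+\rho)Z+\frac12\rho(1+\rho)Z^2+C|Z|^3$. Proposition
\ref{lr} gives $\sum\ex|Z_i|^3=O(\ell^7\delta)\to0$, and therefore
\[
\ex L_j^{1+\rho}\le b^{-\rho(1+\rho)\kappa_\eps^2+o(1)}=o(N^\rho).
\]
For independent centered variables $T_j$, the inequality of Von Bahr and
Esseen (1965) states that
$\ex|\sum T_j|^{1+\rho}\le2\sum\ex|T_j|^{1+\rho}$. With $T_j=(L_j-1)/N$ it
shows that $\ex|N^{-1}\sum L_j-1|\to0$.

Now choose $j$ uniformly, perturb at $y_j$ and restore the sum. The law of the
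counts is within $o(1)$ of $P$ in total variation. The structural
distribution function at $y_j$ has increased by $(u+o_P(1))\ell r(y_j)$. So,
up to probability $o(1)$, the event in the theorem implies that the band
misses the perturbed function. Honesty gives the bound. For $F^-$ take
$e=-1$.

For the construction, take a grid in $J$ that contains the end points, has
mesh at most $b$ and has $O(1/b)$ points. At a grid point $y$ put
$\Delta(y)=\max(b,(1+\eps_0/2)\ell\hat r(y))$. If all hypotheses
$H(y,\pm1,\Delta(y))$ are rejected, report
$[\hat F(y)-\Delta(y),\hat F(y')+\Delta(y')]$ between consecutive grid
points $y<y'$. Otherwise report $[0,1]$.

Condition on the pilot. If none of the hypotheses is true, the band covers by
monotonicity of $F_M$. If one is true, the band is trivial with probability
at least $1-\alpha$ for large $n$, by Proposition \ref{level}. So the band is
honest.

Assume (A$'$) and (B), and take a pilot in $E_n$. Since $\ell\to\infty$, both
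limits of the nontrivial band lie at distance $(1+\eps_0/2+o(1))\ell r$ from
$F_M$. It remains to show that each test fails to reject with probability
$o(b)$, uniformly over the grid. Now $\eta\le n^{-c}$, so (\ref{small}) and
(\ref{musigma}) give $s\sim\sigma$. Failure to reject means $S-\mu\ge t$,
where
\[
t\sim\tfrac25\Delta,\qquad t^2/s^2\sim2(1+\eps_0/2)^5\log(1/b).
\]
By the Poisson tail bound, with probability $1-o(b)$ all cells satisfy
$|Y_i-m_i|\le(1+\sqrt{m_i})(\log n)^2$. In that case (\ref{small}) gives
\[
|W_i|\le C(\log n)^4(|c_i|+\beta_i+\sqrt{V_i})\le
w:=C\eta^4\Delta(\log n)^4 .
\]
The variables $\min(W_i,w)$ have nonpositive means and second moments at most
$V_i$. By Bernstein's inequality their sum is at least $t$ with probability
at most $\exp(-t^2/(2s^2+2wt/3))$. Since $wt=o(s^2)$, this equals
$b^{(1+\eps_0/2)^5+o(1)}=o(b)$.
\end{proof}

\subsection{Procedures that ignore the order}

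Call $\mathcal C$ {\em symmetric} if its conditional law given $X$ is
unchanged when the counts are permuted. The proof below matches power sums by
shifting the constant term of a polynomial, a device used by Acharya,
Orlitsky, Suresh and Tyagi (2017).

\begin{thm}
Assume (A), $n=O(M)$ and $M\le n^{2-c}$ for some $c>0$. Every symmetric
honest set satisfies $n^\eps\,\ex|\mathcal C|\to\infty$ for all $\eps>0$.
\end{thm}

\begin{proof}
It suffices to show $\liminf\ex|\mathcal C|/a>0$ for $a=n^{-\eps}$, with
$\eps$ so small that $a\ge b$. Fix an integer $N>\max(2,2/\eps)$. For a small
$\tau$ of the appropriate sign, $\prod_{j=0}^{N-1}(y-j)+\tau$ has one
negative and $N-1$ positive roots, all simple. By continuity there is
$\rho\in(0,1)$ such that the same holds for $\prod_j(y-y_j)+\tau$ whenever
$y_j\in(j,j+\rho]$ for all $j$.

By Proposition \ref{count} we can form at least $cMa$ disjoint blocks of $N$
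cells with values $x+ay_j$, $y_j\in(j,j+\rho]$. Replacing the $y_j$ of a block
by the new roots raises $F_M(x)$ by $1/M$. It preserves all symmetric
polynomials of degree less than $N$ in the values, in particular their sum.

Consider the law of the Poisson counts of a block after a uniform random
permutation. It is a symmetric $\ell_1$-valued function of the $N$ values.
Its derivatives of order $N$ are bounded, because $\lambda$ is bounded. Its
Taylor polynomial of degree $N-1$ at $(x,\dots,x)$ is symmetric, and so is
unchanged by the replacement. Hence this law changes by $O(a^N)$ in total
variation.

Replacing any number $j\le cMa$ of blocks thus changes the law of a symmetric
$\mathcal C$ by $O(Ma^N)=o(1)$. Honesty gives
$P(F_M(x)+j/M\in\mathcal C)\ge1-\alpha-o(1)$, uniformly in $j$. Summing over
$j$ completes the proof.
\end{proof}

\section{Discussion}\label{discussion}

Under (A) and (B) the grouping estimator has error $o_P(r(x))$, although it
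uses a vanishing fraction of the sample. To first order, then, the whole size
of an optimal honest set is the cost of checking that neighboring cells have
similar probabilities. By Theorem \ref{lower}, no choice of kernel, bandwidth
or group sizes can reduce this cost. The coverage proof allows any pilot, so
a kernel estimator may be used as well.

The set $\mathcal C^*$ need not be an interval. For intervals we have found
the optimal order of the expected length and the lower bound $c_\alpha$ for
the constant, but not the best constant. We do not know to what extent (B)
can be weakened. Finally, the margin $\eta$ and the use of a trivial band
when a test fails were chosen to keep the proofs short. They would need
refinement at moderate sample sizes.

\section*{References}

\begin{description}
\item Acharya, J., Orlitsky, A., Suresh, A.T. and H. Tyagi (2017), Estimating
R\'enyi entropy of discrete distributions, {\em IEEE Trans. Inform. Theory},
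63, 38--56.

\item Von Bahr, B. and C.-G. Esseen (1965), Inequalities for the $r$th
absolute moment of a sum of random variables, $1\le r\le2$, {\em Ann. Math.
Statist.}, 36, 299--303.

\item D\"umbgen, L. and V.G. Spokoiny (2001), Multiscale testing of
qualitative hypotheses, {\em Ann. Statist.}, 29, 124--152.

\item Van Es, B., Klaassen, C.A.J. and R.M. Mnatsakanov (2002), Estimating
the structural distribution function of cell probabilities,
arXiv:math/0210425.

\item Van Es, B. and S. Kolios (2002), Estimating a structural distribution
function by grouping, arXiv:math/0203080.

\item Han, Y., Jiao, J. and T. Weissman (2018), Local moment matching: a
unified methodology for symmetric functional estimation and distribution
estimation under Wasserstein distance, arXiv:1802.08405.

\item Ignatiadis, N. and S. Wager (2022), Confidence intervals for
nonparametric empirical Bayes analysis, {\em J. Amer. Statist. Assoc.}, 117,
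1149--1166.

\item Ingster, Yu.I. and I.A. Suslina (2003), {\em Nonparametric
Goodness-of-Fit Testing under Gaussian Models}, Springer, New York.

\item Ji, W., Lei, L. and A. Spector (2023), Model-agnostic
covariate-assisted inference on partially identified causal effects,
arXiv:2310.08115.

\item Klaassen, C.A.J. and R.M. Mnatsakanov (2000), Consistent estimation of
the structural distribution function, {\em Scand. J. Statist.}, 27, 733--746.

\item Lee, Y. and R.F. Barber (2021), Distribution-free inference for
regression: discrete, continuous, and in between, arXiv:2105.14075.

\item Li, K.-C. (1989), Honest confidence regions for nonparametric
regression, {\em Ann. Statist.}, 17, 1001--1008.

\item Pratt, J.W. (1961), Length of confidence intervals, {\em J. Amer.
Statist. Assoc.}, 56, 549--567.
\end{description}

\end{document}
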